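# Near-Optimal Age Thresholds for Energy Harvesting Sensors with Non-Poisson Battery Recharges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor spends one energy unit per status update, and its battery of $B$ units is refilled completely at random times. For Poisson recharges, Arafa, Yang and Ulukus showed that a multi-threshold policy minimizes the average age of information. We remove the Poisson assumption. The recharge times may be dependent and nonstationary, and the sensor may have any side information about them. We require only a finite recharge rate and a finite averaged $p$th moment of the gaps between recharges, for some $p>2$. We identify a constant $\kappa$ such that the minimum age $\rho_B$ satisfies
$$B\le \kappa/\rho_B\le B+\frac{p}{p-2}\ln B+O(1),$$
and we give a multi-threshold policy whose age is at most $\kappa/B$. The left inequality can be an equality, and the coefficient $p/(p-2)$ cannot be lowered. For renewal recharges without side information, constant thresholds lose at most one battery unit, and this is tight. Under a von Mises tail condition, we also find the exact coefficient of $\ln B$ for such recharges.

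## I. Introduction

A sensor powered by harvested energy reports on a physical process to a destination. The quality of its reports is measured by the age of information, which is the time since the most recent update. The battery is small compared with the harvested amounts, so every harvest fills it. The sensor must therefore spread $B$ updates over a period whose length it does not know.

Full recharges are a basic model in online power control [8], where forecasts of the arrivals have also been studied [9]. Age minimization with harvested energy was introduced in [5], [6] and is surveyed in [7]. For Poisson arrivals of single energy units, threshold policies were proved optimal in [3] for $B=1$ and in [2], [4] for every $B$. Reference [4] also allows nonlinear age penalties.

The closest work is that of Arafa, Yang and Ulukus [1] and its journal version with Poor [2]. For Poisson full recharges, they prove that an optimal policy is a renewal policy with one constant age threshold per battery level. The minimum age is the root of a $B$-step recursion. These are the strongest results we know for this model, and they depend on memorylessness.

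In this work we treat every recharge process that satisfies the rate and moment condition (2) below, with any side information. We prove the following.

1. Updating at each recharge, and then whenever the age reaches $Y_t/j$ with $j$ units left, gives age at most $\kappa/B$. Here $Y$ is a single process that does not depend on $B$, and $\kappa$ is computed from $Y$. With $\frac p{p-2}\ln B+O(1)$ extra battery units, this policy does at least as well as every policy with $B$ units (Theorem 1).
2. The coefficient $p/(p-2)$ in the bound on $\kappa/\rho_B$ is the best possible (Theorem 2).
3. For renewal recharges without side information, the constant-threshold policies of [1] can be strictly suboptimal. They lose at most one battery unit, and can lose essentially all of it (Theorem 3).
4. If the renewal law also satisfies the von Mises condition with index $\xi<1/2$, the exact coefficient of $\ln B$ is $1/(3(1-2\xi))$ (Theorem 4).

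These are two-sided bounds and expansions. We do not identify an exactly optimal policy at fixed $B$ for general recharges.

Some ingredients have precedents. Square-root rules like (12) are classical in inspection scheduling [10], [11], and similar point densities arise in quantization [12]. Equation (3), which defines $Y$, has the form of a stochastic differential utility [13]. Positive solutions of such equations are studied in [14], and we prove existence and uniqueness only for completeness. Pricing a continuously spent budget by a martingale is familiar from optimal liquidation [15].

## II. System Model and Problem Formulation

The sensor's information is a right-continuous complete filtration $(\mathcal F_t)$. It may include forecasts and private randomness. Recharges occur at finite stopping times $0=t_0<t_1<\cdots$, with $t_i\to\infty$. We call $[t_i,t_{i+1})$ the $i$th *epoch* and write $\tau_i=t_{i+1}-t_i$.

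A *policy* is a nondecreasing sequence of stopping times, the update times, with at most $B$ in each epoch. As in [1], updates arrive instantly and without error. The age $a(t)$ is the time since the last update, with $a(0)=0$. We study
$$\rho_B=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T a(t)\,dt. \tag{1}$$
No boundedness condition is imposed on policies.

A *multi-threshold policy* with thresholds $\theta_1(t),\dots,\theta_B(t)$ updates as soon as it holds $j\ge1$ units and $a(t)\ge\theta_j(t)$.

For nonnegative random variables $A_i$, put
$$\langle A_i\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{i\ge0}A_i\mathbf 1_{t_i\le T}.$$
Our standing assumption is that, for some $p>2$,
$$\nu:=\langle1\rangle<\infty,\qquad M:=\langle\tau_i^p\rangle<\infty. \tag{2}$$
For i.i.d. epoch lengths, this says that $\mathbb E\tau_i^p<\infty$. We write $\beta=p/(p-2)$ throughout. Processes are taken right-continuous with left limits.

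## III. Two Solvable Cases

For unit-rate Poisson recharges and $B\ge2$, the solution in [1] is as follows. Put $f_1=\lambda+e^{-\lambda}-\lambda^2/2$ and $f_j=f_1-e^{-f_{j-1}}$, and choose $\lambda$ so that $f_B=\lambda$. The constant thresholds $\theta_j=f_j$ give age $\lambda$. This is optimal among the policies considered there, whose inter-update times have bounded second moments.

Now suppose instead that recharges have a fixed period $d$. At most $B(T/d+1)$ updates occur by time $T$, so the Cauchy–Schwarz inequality gives $\rho_B\ge d/(2B)$. Equal spacing attains this value. It can be written as a multi-threshold policy: update at each recharge, and with $j<B$ units left, update when the age equals the time to the next recharge divided by $j$.

The next section finds the quantity that should replace the time to the next recharge when that time is unknown.

## IV. The General Case

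We first consider one epoch, with time measured from its start. Thus we have a filtration $(\mathcal G_t)$ and a stopping time $\tau>0$ with $L:=\|\tau\|_p<\infty$.

An *effective horizon* is an adapted process $Y$ that is positive on $[0,\tau)$, vanishes from $\tau$ on, has $\mathbb EY_0^2<\infty$, and satisfies
$$Y_t^2=2\,\mathbb E\Big[\int_t^\infty Y_s\,ds\ \Big|\ \mathcal G_t\Big]. \tag{3}$$
If $\tau$ is known in advance, then $Y_t=(\tau-t)_+$. For $t<\tau$, define
$$X_t=\exp\Big(-\int_0^t\frac{ds}{Y_s}\Big),\qquad Z_t=\frac{Y_t}{X_t},$$
and set $Z_t=0$ for $t\ge\tau$. The process $Z^2$ will serve as a price of energy in the lower bound.

**Lemma 1.** *There is a unique effective horizon. It satisfies $\mathbb EY_\sigma^2\ge\mathbb E(\tau-\sigma)^2$ for every stopping time $\sigma\le\tau$, and $y:=\|Y_0\|_2\le2\beta L$. Moreover, $Z^2$ is a supermartingale and $\mathbb E\int_0^\tau Z_t\,dt=y^2$.*

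**Proof.** *Existence.* Let $Y^{(0)}_t=\mathbb E[(\tau-t)_+\mid\mathcal G_t]$. Obtain $Y^{(k+1)}$ by inserting $Y^{(k)}$ in the right side of (3). Then
$$(Y^{(1)}_t)^2=\mathbb E[(\tau-t)_+^2\mid\mathcal G_t]\ge(Y^{(0)}_t)^2,$$
so the sequence increases. Every term vanishes from $\tau$ on. Doob's inequality in $L^{p/2}$ and the Cauchy–Schwarz inequality give
$$\|\sup_tY_t^{(k+1)}\|_p^2\le2\beta L\,\|\sup_tY_t^{(k)}\|_p .$$
These norms are therefore finite and at most $2\beta L$. By monotone convergence the limit solves (3), and we take its right-continuous version. It dominates $Y^{(0)}$, which is positive before $\tau$. It also dominates $Y^{(1)}$, which gives the bound at $\sigma$.

*Properties of $Z$.* Let $Y$ be any effective horizon. Then $N_t=Y_t^2+2\int_0^tY_s\,ds$ is a uniformly integrable martingale, and $Y^2$ is a nonnegative supermartingale. Such a supermartingale stays at zero once it or its left limit is zero. Hence $Y$ is bounded away from zero on compact subsets of $[0,\tau)$, and $X>0$ there.

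For $0<x<1$, let $\sigma_x=\tau\wedge\inf\{t<\tau:X_t\le x\}$. Up to $\sigma_x$, the product rule gives $d(Z^2)=X^{-2}dN$, and $Z^2\le x^{-2}N$. Thus $Z^2$ stopped at $\sigma_x$ is a uniformly integrable martingale, and $\mathbb EZ_{\sigma_x}^2=y^2$. Letting $x\downarrow0$ and using Fatou's lemma shows that $Z^2$ is a supermartingale. Since $dX=-dt/Z$,
$$\mathbb E\int_0^\tau Z_t\,dt=\int_0^1\mathbb EZ_{\sigma_x}^2\,dx=y^2 .$$

*Uniqueness.* Let $Y,\tilde Y$ be effective horizons, labeled so that $y\le\tilde y$. The same change of variable gives
$$\mathbb E\int_0^\tau\frac{\tilde Z_t^2}{Z_t}\,dt=\int_0^1\mathbb E\tilde Z_{\sigma_x}^2\,dx\le\tilde y^2 .$$
Hence $\mathbb E\int_0^\tau(Z-\tilde Z)^2/Z\,dt\le y^2-\tilde y^2\le0$, so $Z=\tilde Z$. Finally, $Z$ determines $X_t=1-\int_0^tds/Z_s$ and $Y=XZ$. ∎

Apply Lemma 1 to epoch $i$, with $\mathcal G_t=\mathcal F_{t_i+t}$ and the measure $\mathbb P(\cdot\mid t_i\le T)$. By uniqueness, the solutions for different $T$ agree. Joining the epochs gives a process $Y$ on the whole time axis. Define
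$$\kappa=\tfrac12\langle Y_{t_i}^2\rangle .$$

**Theorem 1.** *Assume (2). Then $0<\kappa<\infty$. For every $B\ge1$, the multi-threshold policy*
$$\theta_B=0,\qquad\theta_j(t)=Y_t/j\quad(1\le j<B) \tag{4}$$
*has average age at most $\kappa/B$, and*
$$\frac{\kappa-C/B}{B+\beta\ln B+3/2}\le\rho_B\le\frac\kappa B,\qquad C=\beta\sqrt{2\kappa}\,M^{1/p}\nu^{1/2-1/p}. \tag{5}$$
*In particular, $B\le\kappa/\rho_B\le B+\beta\ln B+O(1)$ as $B\to\infty$.*

The proof rests on two bounds for the single-epoch problem
$$W_n=\inf\ \frac12\,\mathbb E\sum_{l=1}^n(s_l-s_{l-1})^2,$$
where the infimum is over stopping times $0=s_0\le s_1\le\dots\le s_n=\tau$. This is the least expected area under the age curve when the epoch starts with age zero and $n-1$ energy units.

We need a tail estimate. Let $V$ be a nonnegative supermartingale with $\mathbb EV_0=v_0^2$, and put $V^*=\sup_tV_t$. The maximal inequality gives $\mathbb P(V^*>x^2)\le v_0^2/x^2$. By Hölder's inequality, for $k\ge1$,
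$$\mathbb E\big[\tau(\sqrt{V^*}-kv_0)_+\big]\le L\int_{kv_0}^\infty(v_0/x)^{2-2/p}\,dx=\beta v_0Lk^{-1/\beta}. \tag{6}$$
In particular, $\tau\sqrt{V^*}$ is integrable.

**Lemma 2.** *Let $V,c$ be nonnegative adapted processes such that $V>0$ on $[0,\tau)$ and $V_t+\int_0^tc_s\,ds$ is a supermartingale. Let $I$ be an interval containing the range of $V$. Let $H(v,a)\ge0$ be continuous on $I\times[0,\infty)$, and concave and nondecreasing in $v$. Suppose that $H_a$ is continuous with $|H_a|\le\sqrt v$, and that $H_v$ is continuous for $v>0$. Then, for stopping times $\sigma\le\sigma'\le\tau$,*
$$\mathbb EH(V_{\sigma'},\sigma'-\sigma)\le\mathbb EH(V_\sigma,0)+\mathbb E\int_\sigma^{\sigma'}(H_a-c_tH_v)(V_t,t-\sigma)\,dt .$$

**Proof.** Put $u_k=(\sigma+k\delta)\wedge\sigma'$ and $a_k=u_k-\sigma$. Concavity, the inequality $H_v\ge0$ and optional sampling give
$$\mathbb EH(V_{u_{k+1}},a_k)\le\mathbb EH(V_{u_k},a_k)-\mathbb E\int_{u_k}^{u_{k+1}}c_tH_v(V_{u_k},a_k)\,dt .$$
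Also,
$$H(V_{u_{k+1}},a_{k+1})-H(V_{u_{k+1}},a_k)=\int_{u_k}^{u_{k+1}}H_a(V_{u_{k+1}},t-\sigma)\,dt .$$
Sum over $k$, using Fatou's lemma for the terminal value, and let $\delta\downarrow0$. The integrands converge at every continuity point of $V$, hence for almost every $t$. The total $H_a$ integral is dominated by $\tau\sqrt{V^*}$. Fatou's lemma applies to the nonnegative term $cH_v$. ∎

**Lemma 3.** *Start an epoch with age zero and $n-1$ units. The thresholds $Y_t/j$ give expected area at most $y^2/(2n)$.*

**Proof.** Suppose that $j\ge1$ units remain after an update at $\sigma$. Let
$$\sigma'=\inf\{t\ge\sigma:j(t-\sigma)\ge Y_t\}.$$
Then $\sigma'\le\tau$, and equality means that the epoch ends before another update. Define
$$H(v,a)=\frac v{2j}-\frac{(\sqrt v-ja)_+^2}{2j(j+1)} .$$
Its derivatives are
$$H_v=\frac1{2j}-\frac{(1-ja/\sqrt v)_+}{2j(j+1)},\qquad H_a=\frac{(\sqrt v-ja)_+}{j+1}.$$
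The first is positive and nonincreasing in $v$. Thus Lemma 2 applies with $V=Y^2$ and $c=2Y$.

Before $\sigma'$ we have $\sqrt v>ja$, and there $H_a-2\sqrt v\,H_v=-a$. At $\sigma'$, right-continuity gives $\sqrt v\le ja$, and there $H=v/(2j)$. Since $H(v,0)=v/(2(j+1))$,
$$\frac12\mathbb E(\sigma'-\sigma)^2+\frac{\mathbb EY_{\sigma'}^2}{2j}\le\frac{\mathbb EY_\sigma^2}{2(j+1)} . \tag{7}$$
Add (7) for $j=n-1,\dots,1$. Once the battery is empty, at time $\sigma$, the remaining expected area is $\frac12\mathbb E(\tau-\sigma)^2\le\frac12\mathbb EY_\sigma^2$ by Lemma 1. ∎

**Lemma 4.** *For all integers $n\ge1$ and real $k\ge1$,*
$$W_n\ge\frac{y^2/2-\beta yLk^{-1/\beta}}{n+\ln k+1/2}. \tag{8}$$

**Proof.** Put $\gamma=(n+\ln k+1/2)^{-1}$, $K=\gamma ky$ and $V_t=\min\{\gamma^2Z_t^2,K^2\}$. By Lemma 1, $V$ is a supermartingale. For $0\le v\le K^2$, define
$$\Phi(v)=\frac v4\ln\frac{eK^2}v,\qquad H(v,a)=\frac12(\sqrt v-a)_+^2+\Phi(v),$$
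with $\Phi(0)=0$. The first term of $H$ is convex in $v$, and $\Phi$ is chosen to cancel this convexity. Indeed,
$$H_v=\frac12\Big(1-\frac a{\sqrt v}\Big)_++\frac14\ln\frac{K^2}v\ge0,$$
and for $v\ne a^2$,
$$H_{vv}=\frac a{4v^{3/2}}\mathbf 1_{a<\sqrt v}-\frac1{4v}\le0 .$$
Also $H\ge\Phi\ge0$ and $H_a=-(\sqrt v-a)_+\le a-\sqrt v$.

Take any admissible $s_0,\dots,s_n$. Lemma 2 with $c=0$ gives
$$\mathbb E\Phi(V_{s_l})\le\mathbb E\Big[\Phi(V_{s_{l-1}})+\frac{V_{s_{l-1}}}2+\frac{(s_l-s_{l-1})^2}2-\int_{s_{l-1}}^{s_l}\sqrt{V_t}\,dt\Big].$$
Sum over $l$ and use $\mathbb EV_{s_{l-1}}\le\gamma^2y^2$. This yields
$$W_n\ge\mathbb E\int_0^\tau\sqrt{V_t}\,dt-\frac{n\gamma^2y^2}2-\mathbb E\Phi(V_0). \tag{9}$$
Since $\Phi$ is concave and nondecreasing,
$$\mathbb E\Phi(V_0)\le\Phi(\gamma^2y^2)=\tfrac12\gamma^2y^2(\ln k+\tfrac12).$$
Moreover, $\sqrt V=\gamma\,(Z-(Z-ky)_+)$. By Lemma 1, and by (6) applied to $Z^2$, the first term on the right of (9) is at least $\gamma(y^2-\beta yLk^{-1/\beta})$. Substitution gives (8). ∎

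**Proof of Theorem 1.** Fix $T$ and put $w_i=\mathbb P(t_i\le T)/T$. When $w_i>0$, let $y_i,L_i,W_{n,i}$ be the quantities above for epoch $i$ under $\mathbb P(\cdot\mid t_i\le T)$. As $T\to\infty$, the upper limits of $\sum w_i$, $\sum w_iL_i^p$ and $\sum w_iy_i^2$ are $\nu$, $M$ and $2\kappa$.

The bound $y_i\le2\beta L_i$ and Hölder's inequality give $\kappa<\infty$. The epochs begun by time $T$ cover $[0,T]$, and $y_i\ge\mathbb E[\tau_i\mid t_i\le T]$. Hence $\sum w_iy_i\ge1$, and the Cauchy–Schwarz inequality gives $2\kappa\nu\ge1$.

Policy (4) updates at each recharge and then holds $B-1$ units. By Lemma 3, its expected area up to $T$ is at most $T\sum w_iy_i^2/(2B)$. This proves the upper bound.

Now take any policy, and reset its age to zero at each recharge at no cost. This can only reduce the age. After these resets, the area that the last epoch contributes beyond $T$ is at most
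$$\frac12\Big(\sum_i\tau_i^p\mathbf 1_{t_i\le T}\Big)^{2/p}.$$
By Jensen's inequality and (2), its mean is $O(T^{2/p})=o(T)$. Therefore
$$\rho_B\ge\limsup_{T\to\infty}\sum_iw_iW_{B+1,i}. \tag{10}$$
Apply Lemma 4 with $n=B+1$ and $k=B^\beta$. Hölder's inequality gives
$$\sum w_iy_iL_i\le\Big(\sum w_iy_i^2\Big)^{1/2}\Big(\sum w_iL_i^p\Big)^{1/p}\Big(\sum w_i\Big)^{1/2-1/p},$$
and (5) follows. ∎

For periodic recharges, $\kappa=d/2$ and $\rho_B=\kappa/B$. So the upper bound in (5) is attained for every $B$. The next theorem shows that the logarithmic term in the lower bound is also sharp. In its construction, information arrives in small steps, and the sensor schedules its updates just after them.

**Theorem 2.** *For every $p>2$ and $0<b<\beta$, there is a recharge process with i.i.d. epochs and side information that satisfies (2) and has $\kappa/\rho_B\ge B+b\ln B$ for infinitely many $B$.*

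**Proof.** *An auxiliary chain.* Choose $\Lambda$ with $2^b<\Lambda<2^\beta$, and let $r=\Lambda^{1/J}$ for a positive integer $J$. Let $\zeta_1=1,\zeta_2,\dots$ be a Markov chain absorbed at $\Lambda$. Before absorption, it is multiplied by $r$ with probability $1/(1+r^2)$ and by $1/r$ otherwise. Then $\zeta_k^2$ is a bounded martingale. So $\zeta_k$ tends to $\Lambda$ with probability $\Lambda^{-2}$, and to $0$ otherwise.

Before absorption, the conditional means of $(\zeta_{k+1}-\zeta_k)^2$ and of the increment of $\zeta_k^2\ln\zeta_k$ are, respectively,
$$\frac{2(r-1)^2}{1+r^2}\,\zeta_k^2\qquad\text{and}\qquad\frac{(r^2-1)\ln r}{1+r^2}\,\zeta_k^2 .$$
Bounded convergence gives $\mathbb E[\zeta_k^2\ln\zeta_k]\to\ln\Lambda$. Hence
$$\sum_{k\ge1}\mathbb E(\zeta_{k+1}-\zeta_k)^2=\frac{2(r-1)}{(r+1)\ln r}\,\ln\Lambda .$$
The right side tends to $\ln\Lambda$ as $J\to\infty$. We can therefore fix $J$, and then an integer $D$, such that
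$$g:=r^{-2}\sum_{k=1}^{D-1}\mathbb E(\zeta_{k+1}-\zeta_k)^2>b\ln2 .$$

*The recharge process.* A *stage of scale $s$* uses a fresh copy of the chain and has $D$ steps. Step $k$ lasts $s\zeta_k/(2D)$, and $\zeta_k$ is revealed when it begins. After step $D$, a stage of scale $s\Lambda/2$ begins with probability $\zeta_D^2/\Lambda^2$. Otherwise the battery is recharged. Each epoch starts with a stage of scale $1$.

Number the stages of an epoch from $0$. Stage $i$ is reached with probability $\Lambda^{-2i}$ and lasts at most $(\Lambda/2)^{i+1}$. Since $\Lambda^{1-2/p}<2$, Minkowski's inequality gives $\|\tau\|_p<\infty$.

During step $k$ of a stage of scale $s$, let $Y$ decrease at unit speed from $s\zeta_k(1-\frac{k-1}{2D})$ to $s\zeta_k(1-\frac k{2D})$. Every jump of $Y^2$, including the one at the end of a stage, has conditional mean zero. The mean of $Y^2$ at the start of stage $i$ is $4^{-i}$, which tends to zero. Thus $Y$ solves (3) with $Y_0=1$, and $\kappa=1/(2\mathbb E\tau)$. Repeating a single-epoch rule gives $\rho_B\le W_B/\mathbb E\tau$, so $\kappa/\rho_B\ge1/(2W_B)$.

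*A policy.* Let $n=2Dm$, where $m$ is a power of two with $1-1/m\ge1/r$. In the first stage, let $e_k$ be the end of step $k$, with $e_0=0$. Put
$$o_0=o_D=0,\qquad o_k=\frac{\zeta_k}{r^2n}\quad(1\le k<D).$$
Divide $[e_{k-1}-o_{k-1},\,e_k-o_k]$ into $m$ equal parts, and update at their right endpoints. Each part has length
$$\frac{\zeta_k}n+\frac{o_{k-1}-o_k}m\ \ge\ \frac{\zeta_k}{rn}\ \ge\ o_{k-1}.$$
So these updates occur when $\zeta_k$ is already known, and the rule is admissible.

The first stage uses $n/2$ intervals. Their expected area is
$$\frac m{2n^2}\sum_{k=1}^D\mathbb E\zeta_k^2+\frac1{r^2n^2}\sum_{k=1}^{D-1}\mathbb E[\zeta_k(\zeta_{k+1}-\zeta_k)]+O(n^{-3})
=\frac1{4n}-\frac g{2n^2}+O(n^{-3}),$$
where we used $\mathbb E\zeta_k^2=1$ in both sums. With probability $\Lambda^{-2}$, the epoch continues as a copy of itself scaled by $\Lambda/2$. Therefore
$$W_n\le\frac1{4n}-\frac g{2n^2}+\frac14W_{n/2}+O(n^{-3}). \tag{11}$$

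Put $d_n=n-2n^2W_n$. Then (11) reads $d_n\ge d_{n/2}+g-O(1/n)$. Iteration gives $d_n\ge g\log_2n-O(1)$ along our sequence of $n$. Finally, $1/(2W_n)=n^2/(n-d_n)\ge n+d_n$, and $g/\ln2>b$. ∎

## V. Renewal Recharges

In this section the epoch lengths are i.i.d., with mean $\mu$, survival function $S(t)=\mathbb P(\tau>t)$, and $\mathbb E\tau^p<\infty$ for some $p>2$. The sensor observes only past recharges and an independent random seed.

Let $R(t)=\int_t^\infty\sqrt{S(u)}\,du$, which is finite by Markov's inequality. Substitution in (3) shows that, at time $t$ after the latest recharge,
$$Y_t=\frac{R(t)}{\sqrt{S(t)}},\qquad\kappa=\frac{R(0)^2}{2\mu}. \tag{12}$$

Within an epoch, every stopping time $s\le\tau$ equals $u\wedge\tau$ for some $u$ that is known at the start of the epoch [16, Appendix A2]. Hence
$$W_n=\min_{0=u_0\le u_1\le\dots\le u_n=\infty}\ \sum_{l=1}^n\int_{u_{l-1}}^{u_l}(t-u_{l-1})S(t)\,dt. \tag{13}$$
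The minimum exists by compactness of $[0,\infty]^{n-1}$ and dominated convergence. Inequality (10) and the renewal reward theorem give
$$W_{B+1}/\mu\le\rho_B\le W_B/\mu. \tag{14}$$

Let $\rho_B^{\rm c}$ be the infimum of the average age over multi-threshold policies with constant thresholds. This is the class shown in [1] to be optimal for Poisson recharges.

**Theorem 3.** *Let $B\ge2$. For every renewal law as above,*
$$\rho_B\le\rho_B^{\rm c}\le\rho_{B-1}.$$
*There is a sequence of two-point laws along which $\rho_B^{\rm c}/\rho_{B-1}\to1$ and $\liminf\rho_B^{\rm c}/\rho_B\ge(B+1)/B$.*

**Proof.** Take a minimizer of (13) with $n=B$. Set $\theta_B=0$ and $\theta_{B-l}=u_l-u_{l-1}$ for $1\le l<B$, with $\theta_{B-l}=\infty$ if $u_l=\infty$. This policy has age $W_B/\mu$, which is at most $\rho_{B-1}$ by (14).

For the second claim, let $1/\delta$ be a large integer. An epoch is *long*, of length $1$, with probability $q$, and otherwise has length $\delta^3$. Choose $q$ so that $q/\mu=\delta$. Then long epochs occupy a fraction $\delta$ of time, and $\delta^3\le\mu\le2\delta^3$.

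Consider a battery of size $b\ge1$, and group the epochs into blocks of $1/\delta$. In the first epoch of a block, update only at its start. In the others, update at those of the offsets $l/(b+1)$, $1\le l\le b$, that are reached. The expected area of a block is at most
$$\frac q2+\frac1\delta\Big(\frac q{2(b+1)}+\frac{\delta^6}2\Big)+\frac{\mu^2}{2\delta^2},$$
where the last term accounts for age carried between epochs. Dividing by the mean block length $\mu/\delta$ gives
$$\rho_b\le\frac\delta{2(b+1)}+O(\delta^2). \tag{15}$$

Now consider constant thresholds with battery size $B$. Suppose first that $\theta_B\le\sqrt\delta$. Each long epoch then has an update within $\sqrt\delta$ of its start. The other $B-1$ units cut the rest of that epoch into at most $B$ pieces. So the average age is at least
$$\frac{\delta(1-\sqrt\delta)^2}{2B}. \tag{16}$$

Suppose instead that $\theta_B>\sqrt\delta$. The first update of any epoch then ends an inter-update interval longer than $\sqrt\delta$. Each shorter interval therefore lies inside a long epoch, or inside a short epoch that contains an update. Short epochs of this kind occur at rate at most $\delta^{-1/2}$. So intervals of length at least $\sqrt\delta$ occupy a fraction at least $1-\delta-\delta^{5/2}$ of time. For small $\delta$, the average age is at least $\sqrt\delta/4$, which exceeds (16).

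Thus $\rho_B^{\rm c}$ is at least (16). Compare this with (15) for $b=B-1$ and $b=B$, and let $\delta\to0$. ∎

We next determine the logarithmic term. Let $\omega\le\infty$ be the right endpoint of the law of $\tau$. The *von Mises condition with index $\xi$* requires that $S(\omega-)=0$, that the hazard rate $h=-S'/S$ be positive and differentiable near $\omega$, and that $(1/h)'(t)\to\xi$ as $t\uparrow\omega$.

**Theorem 4.** *For renewal recharges without side information that satisfy the von Mises condition with index $\xi<1/2$,*
$$\frac\kappa{\rho_B}=B+\Big(\frac1{3(1-2\xi)}+o(1)\Big)\ln B .$$

**Proof.** Put $\eta=1/(1-2\xi)$ and $R_0=R(0)$. By (12) and (14), it suffices to show that
$$R_0^2/(2W_n)=n+(\eta/3+o(1))\ln n .$$

*Change of variable.* Near $\omega$,
$$(2\sqrt S/h)'=-(1-2\xi+o(1))\sqrt S .$$
So $2\sqrt S/h$ eventually decreases to a limit. A positive limit would make $h$ integrable near $\omega$, contradicting $S(\omega-)=0$. Hence $2\sqrt S/h\sim R/\eta$.

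Use $x=R(t)\in(0,R_0]$ as the variable, and write $\psi(x)=\sqrt{S(t)}$. Then $\psi$ is positive and nondecreasing, and
$$\frac{d\ln\psi}{d\ln x}=\frac{hR}{2\sqrt S}\to\eta\qquad(x\downarrow0). \tag{17}$$

A schedule in (13) divides $[0,R_0]$ into $n$ cells. A cell $[x',x]$ of length $m$ costs
$$\iint_{x'<v<w<x}\frac{\psi(v)}{\psi(w)}\,dv\,dw=\frac{Qm^2}2,$$
where $Q\le1$ is the mean of $\psi(v)/\psi(w)$ over this triangle. A quarter of the triangle has $v\ge(x+x')/2$, so $Q\ge\psi(x/2)/(4\psi(x))$. By (17), there is a constant $Q_0>0$ such that $Q\ge Q_0$ for all cells.

Let $\ell=\ln(x/x')$. The mean of $\ln(w/v)$ over the triangle is $\ell/3+O(\ell^2)$ as $\ell\to0$. Fix $0<\varepsilon<\eta$. By (17), there are $x_\varepsilon,\ell_\varepsilon>0$ such that every cell with $x\le x_\varepsilon$ and $\ell\le\ell_\varepsilon$ satisfies
$$\frac{\eta-\varepsilon}3\,\ell\le1-Q\le\frac1Q-1\le\frac{\eta+\varepsilon}3\,\ell . \tag{18}$$
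Below, $z=R_0/n$, and implied constants may depend on $\varepsilon$ and $S$.

*Upper bound.* Use $n$ cells of length $z$. Over the cells covered by (18), the values of $\ell$ sum to $\ln n+O(1)$. The other cells have $Q\le1$. Hence
$$W_n\le\frac{z^2}2\Big(n-\frac{\eta-\varepsilon}3\ln n+O(1)\Big). \tag{19}$$

*Lower bound.* Take any partition. Call a cell *typical* if $z/2<m<2z/Q_0$. The quantity $zm-Qm^2/2$ is at most $z^2/(2Q)$ for a typical cell, and at most $z^2/2$ for any other cell. Since $\sum m=nz$, the total cost is at least
$$\frac{z^2}2\Big(n-\sum_{\text{typical}}\big(1/Q-1\big)\Big).$$
We split the typical cells into four groups.

- Cells with $\ell>\ell_\varepsilon$ have $x\le m/(1-e^{-\ell_\varepsilon})=O(z)$. There are $O(1)$ of them, and each contributes at most $1/Q_0$.
- Cells inside $[x_\varepsilon,R_0]$ have $1/Q-1\le(\psi(x)-\psi(x'))/\psi(x_\varepsilon)$. By monotonicity of $\psi$, they contribute $O(1)$ in total.
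- At most one cell has $x_\varepsilon$ in its interior.
- The remaining cells satisfy (18) and have $x'\ge z/(2(e^{\ell_\varepsilon}-1))$. Their values of $\ell$ sum to at most $\ln n+O(1)$.

Therefore
$$W_n\ge\frac{z^2}2\Big(n-\frac{\eta+\varepsilon}3\ln n-O(1)\Big). \tag{20}$$
Take reciprocals in (19) and (20), and let $\varepsilon\downarrow0$. ∎

Formula (12) also shows that $p>2$ cannot be replaced by $p=2$ in Theorem 1. Take $S(t)\sim(t\ln t)^{-2}$, so that $\mathbb E\tau^2<\infty$ but $\int_0^\infty\sqrt S=\infty$. Inserting an extra recharge every $d$ time units within each epoch can only help the sensor. The new process satisfies (2), and its constant is at least $(\int_0^d\sqrt S)^2/(2\mu)$. Applying Theorem 1 and letting $d\to\infty$ gives $B\rho_B\to\infty$ for the original process.

## VI. Examples

**Renewal laws.** Equation (12) and Theorem 4 give the following values, where $t$ is the time since the last recharge.

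| Law of $\tau$ | $Y_t$ | $\kappa$ | Coefficient of $\ln B$ |
|---|---|---|---|
| Exponential, mean $1$ | $2$ | $2$ | $1/3$ |
| Uniform on $[0,2]$ | $\frac23(2-t)$ | $8/9$ | $1/9$ |
| $S(t)=(1+t)^{-\alpha}$, $\alpha>2$ | $\frac{2(1+t)}{\alpha-2}$ | $\frac{2(\alpha-1)}{(\alpha-2)^2}$ | $\frac\alpha{3(\alpha-2)}$ |

The first row is the model of [1], for which
$$\rho_B=\frac2{B+(\frac13+o(1))\ln B}.$$
Its effective horizon is twice the mean time to the next recharge.

**Poisson recharges with lookahead.** Suppose that unit-rate Poisson recharges are announced $w$ time units ahead. When the next recharge is visible, $Y_t$ is the time until it occurs. Otherwise $Y_t$ is a constant $y$, and (3) reads $y^2=2y+w^2$. Thus $y=1+\sqrt{1+w^2}$, and
$$\lim_{B\to\infty}B\rho_B=\kappa=1+e^{-w}\big(\sqrt{1+w^2}-w\big).$$
The constant falls from $2$ at $w=0$ to about $1.15$ at $w=1$, and tends to $1$ as $w\to\infty$.

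**Markov-modulated recharges.** Suppose that the sensor observes a finite irreducible Markov chain with generator $G$ and stationary law $\pi$, and that recharges occur at rate $\lambda_e>0$ in state $e$. The iteration in Lemma 1 shows that $Y_t$ is a function $y_e$ of the current state. Equation (3) becomes
$$\lambda_ey_e^2-\sum_{e'}G_{ee'}y_{e'}^2=2y_e .$$
Averaging over $\pi$ gives $\kappa=\frac12\sum_e\pi_e\lambda_ey_e^2=\sum_e\pi_ey_e$. Policy (4) uses the thresholds $y_e/j$, so one system of equations serves every battery size.

## VII. Conclusions

Under a finite recharge rate and a moment condition of order $p>2$, the effective horizon determines both the leading constant of the minimum age and a near-optimal multi-threshold policy. This holds for any dependence between recharges and any side information. The remaining gap is at most $\frac p{p-2}\ln B+O(1)$ battery units, and the coefficient in the bound on $\kappa/\rho_B$ is sharp. For renewal recharges without side information, the constant-threshold theorem of [1] remains true up to one battery unit, and that unit cannot be removed.
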